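# A Telescoping Proof of the Pipeline Reformulation in Manpower Planning

Claude

*Autonomous unpublished manuscript*

Jaillet, Loke and Sim showed that, at a fixed risk level $k\in(0,\infty)$ and with integrality relaxed, the risk constraints of their manpower planning model have an exact convex reformulation. Their proof combines an induction over nested optimization problems with a separate proposition on the independence of cohorts. We replace both by a single telescoping sum. The same short argument treats one cohort, a sum of cohorts and the dismissal constraint, and it allows linear targets that span several periods. It also bounds the error of the relaxation when a plan is rounded to whole employees.

## 1. Introduction

A workforce planner commits to hires and promotions before knowing who will resign. These decisions determine how many employees are exposed to attrition, so the distribution of the future workforce depends on the plan. It is therefore not evident that a plan with low risk of missing its targets can be found by convex optimization.

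Jaillet, Loke and Sim (manuscript; hereafter JLS) proved that it can. Their Theorem 1, the Pipeline Reformulation, expresses the certainty equivalent of one cohort as the value of a convex program. Their Theorem 2 extends this to linear targets on the whole workforce in a given period. This paper gives a shorter proof of both.

### Literature Review

JLS prove their Theorem 1 by induction along a cohort, introducing an epigraph variable inside the certainty equivalent at each step. To add cohorts, they prove an independence statement (their Proposition 4) by a second induction, with two rounds of conditioning on indicator functions. The dismissal constraint is a further result (their Proposition 6), whose proof is omitted as similar. Zhou et al. (2022) also separate cohorts by independence, in a related scheduling model.

Our tools are classical. An exponential divided by its conditional mean generates a martingale, a device associated with Wald (1944). Backward composition of generating functions is standard for branching processes (see González et al. 2019, Proposition 1). Both appear for discrete-time affine processes in Richter and Teichmann (2014, Remark 2.4 and Proposition 4.4). The model, the change of variables that convexifies it, and the reformulation itself are due to JLS.

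Statement numbers and comparisons refer to the JLS manuscript. We have not compared it with the text of the journal version (Jaillet et al. 2022).

### Contributions

1. We prove JLS's Theorems 1 and 2 and Proposition 6 together, from one algebraic identity, with two misprints corrected (Remark 2). The proof needs no independence proposition and no optimization problem inside an expectation. Empty cohorts are covered by the same computation.
2. We show that the identity also applies to an integer workforce in which each planned quantity is rounded by at most one employee. For a linear target, the resulting error has a bound that depends on neither the risk level nor the size of the workforce.

For a single cohort, our recursion computes the same numbers as the induction of JLS, and the saving is modest. The main saving is that this one computation now proves everything else.

### Notation

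We write $[N]=\{1,\dots,N\}$ and $[N]_0=\{0\}\cup[N]$, with $[N]$ empty for $N\le0$. Tildes mark uncertain quantities, and $0/0=0$.

## 2. The Manpower Planning Model

A *cell* $a=(t,\tau,l)\in[T]_0\times[M]_0\times[L]$ specifies a period, a time-in-grade and a grade. Its stock of employees is $\tilde s_a=\tilde s_l^{t,\tau}$, and other quantities are indexed in the same two ways.

We call $a$ an *entry cell* if $t=0$ or $\tau=0$. Every other cell has a predecessor $a^-=(t-1,\tau-1,l)$. We also write $a^+=(t+1,\tau+1,l)$. A *pipeline* is a chain $a,a^+,a^{++},\dots$ that starts at an entry cell.

### HR Decisions

A *plan* is a vector $\boldsymbol d\ge0$ with $d_a\le d_{a^-}$ at each non-entry cell. At an entry cell, $\tilde s_a=d_a$ is an initial stock or a number of newcomers. At any other cell, the planner keeps the fraction $p_a=d_a/d_{a^-}$ of the preceding stock. Thus $p_ad_{a^-}=d_a$, even when $d_{a^-}=0$. Each employee who is kept then stays with probability $q_a=q_l^\tau\in[0,1]$.

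**Assumption 1.** *Given the past, the resignation decisions of a period are independent. Hence the non-entry stocks of that period are conditionally independent, with*
$$\tilde s_a\sim\mathrm{Bin}(p_a\tilde s_{a^-},\,q_a).$$

Let $\rho_a(y)=\log(1-q_a+q_ae^y)$. The binomial moment generating function gives, for real numbers $\lambda_a$,
$$
\mathbb E_{t-1}\exp\Big(\sum_a\lambda_a\tilde s_a\Big)=\exp\Big(\sum_a p_a\tilde s_{a^-}\rho_a(\lambda_a)\Big). \tag{1}
$$
The sums run over the non-entry cells of period $t$, and $\mathbb E_{t-1}$ conditions on earlier periods. JLS call the one-cell form of (1) *pipeline invariance*.

### Relaxed Integrality

The number of trials $p_a\tilde s_{a^-}$ need not be an integer. JLS then define the binomial through its generating function and take iterated expectations (their Remark 1 and equations (21)–(22)). In other words, (1) becomes the definition.

Explicitly, let $A$ be an affine function of the stocks up to period $t$. The operator $\mathbb E_{t-1}$ acts on $e^A$ by replacing each non-entry term $\lambda_a\tilde s_a$ of period $t$ with $p_a\tilde s_{a^-}\rho_a(\lambda_a)$. We set $\mathbb E=\mathbb E_0\mathbb E_1\cdots\mathbb E_{T-1}$. This is the ordinary expectation whenever all numbers of trials are integers. Section 3 uses only this rule, so it holds in both the relaxed and the integer setting.

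### Decision Criterion

For $k\in(0,\infty)$, the certainty equivalent is
$$C_k[\tilde z]=k\log\mathbb E\exp(\tilde z/k).$$
Following Aumann and Serrano (2008), JLS seek the least $k$ at which every target satisfies
$$
C_k\big[(\tilde z-U)/\theta\big]\le0,\qquad\text{equivalently}\qquad C_{k\theta}[\tilde z]\le U. \tag{2}
$$
Here $\tilde z$ is linear in the stocks, $U$ is the target and $\theta>0$ is a scale. The task is to show that, for fixed $k$, such constraints are convex in the plan.

## 3. The Convex Reformulation

Define
$$\delta_a(d,\zeta)=d\,\rho_a(\zeta/d)\quad(d>0),\qquad \delta_a(0,\zeta)=\lim_{d\downarrow0}\delta_a(d,\zeta).$$
The limit is $\max\{0,\zeta\}$ for $0<q_a<1$, as in JLS. It is $0$ for $q_a=0$ and $\zeta$ for $q_a=1$.

The function $\rho_a$ is convex and nondecreasing, and the perspective of a convex function is convex (Boyd and Vandenberghe 2004, §3.2.6). So $\delta_a$ is jointly convex and nondecreasing in $\zeta$ on $d>0$. Both properties extend to $d\ge0$ by taking the limit of $\delta_a(d+\varepsilon,\zeta)$ as $\varepsilon\downarrow0$. Also, $\delta_a(d,\lambda d)=d\rho_a(\lambda)$ for all $d\ge0$.

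### The Telescoping Identity

Let $\mathcal A$ be any set of cells that contains the predecessor of each of its non-entry cells. Let $\mathcal R$ be its entry cells and let $\mathcal N=\mathcal A\setminus\mathcal R$. In (3)–(6), a term indexed by $a^+$ is zero if $a^+\notin\mathcal A$.

**Theorem 1.** *In the model of Section 2, for every plan $\boldsymbol d$, every $k\in(0,\infty)$ and all real weights $u_a$,*
$$
\begin{aligned}
C_k\Big[\sum_{a\in\mathcal A}u_a\tilde s_a\Big]=\min_{\boldsymbol\xi\in\mathbb R^{\mathcal N}}\quad&\sum_{a\in\mathcal R}\big(u_ad_a+k\xi_{a^+}\big)\\
\text{s.t.}\quad&\delta_a\big(d_a,\;u_ad_a/k+\xi_{a^+}\big)\le\xi_a\qquad\forall a\in\mathcal N.
\end{aligned}\tag{3}
$$
*The weights may depend on the plan. If each $u_ad_a$ is affine in $\boldsymbol d$, as it is for constant weights, then the objective and constraints are jointly convex in $(\boldsymbol d,\boldsymbol\xi)$.*

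*Proof.* Define numbers $\lambda_a$, backwards along each pipeline, by
$$
\lambda_a=u_a/k+p_{a^+}\rho_{a^+}(\lambda_{a^+}). \tag{4}
$$
Multiply (4) by $\tilde s_a$ and sum over $\mathcal A$. Each cell of $\mathcal N$ occurs exactly once as $a^+$, so
$$
\frac1k\sum_{a\in\mathcal A}u_a\tilde s_a=\sum_{a\in\mathcal R}\lambda_ad_a+\sum_{a\in\mathcal N}\big(\lambda_a\tilde s_a-p_a\tilde s_{a^-}\rho_a(\lambda_a)\big). \tag{5}
$$
The exponential of the last sum has expectation $1$, because by (1) the operators $\mathbb E_{T-1},\dots,\mathbb E_0$ delete its terms one period at a time. Hence the left side of (3) equals $k\sum_{a\in\mathcal R}\lambda_ad_a$.

Now multiply (4) by $d_a$ instead. With $\xi_a^*=d_a\rho_a(\lambda_a)$, this gives
$$
\lambda_ad_a=u_ad_a/k+\xi^*_{a^+}. \tag{6}
$$
So $\boldsymbol\xi^*$ meets every constraint of (3) with equality, and its objective value is $k\sum_{a\in\mathcal R}\lambda_ad_a$. For any feasible $\boldsymbol\xi$, monotonicity of $\delta_a$ shows that $\xi_{a^+}\ge\xi_{a^+}^*$ implies $\xi_a\ge\xi_a^*$. At the end of a pipeline the premise reads $0\ge0$. Thus $\boldsymbol\xi\ge\boldsymbol\xi^*$, and $\boldsymbol\xi^*$ is optimal.

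Finally, if each $u_ad_a$ is affine, then so are the objective and both arguments of each convex function $\delta_a$. ∎

**Remark 1.** The only independence used is that of resignations within one period, which is Assumption 1. The stocks in (3) may be dependent, as they are in a cumulative budget over several years.

### Target-Meeting Constraints

The results of JLS are particular choices of $\mathcal A$ and $\boldsymbol u$. Throughout, $k,\theta\in(0,\infty)$.

**Corollary 1 (Pipeline Reformulation; JLS, Theorem 1).** *Let $t\in[T]$, $\tau\in[M]$, $m=\min\{t,\tau\}$ and $y\in\mathbb R$. Then*
$$
\begin{aligned}
C_k\big[y\tilde s_l^{t,\tau}\big]=\min_{\boldsymbol\xi}\quad&k\,\xi_l^{t-m+1,\tau-m+1}\\
\text{s.t.}\quad&d_l^{t,\tau}\rho_l^\tau(y/k)\le\xi_l^{t,\tau},\\
&\delta_l^{\tau-j}\big(d_l^{t-j,\tau-j},\,\xi_l^{t-j+1,\tau-j+1}\big)\le\xi_l^{t-j,\tau-j}\qquad\forall j\in[m-1].
\end{aligned}
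$$

*Proof.* Take $\mathcal A=\{(t-j,\tau-j,l):j\in[m]_0\}$, with weight $y$ at $j=0$ and zero elsewhere. ∎

**Corollary 2 (JLS, Theorem 2).** *For $t\in[T]$ and constants $u_l^\tau$, the constraint*
$$C_k\Big[\Big(\sum_{l,\tau}u_l^\tau\tilde s_l^{t,\tau}-U\Big)\Big/\theta\Big]\le0$$
*holds if and only if some $\boldsymbol\xi$ satisfies the convex system*
$$
\begin{aligned}
&\sum_lu_l^0d_l^{t,0}+k\theta\sum_l\Big(\sum_{\tau\in[M],\,\tau<t}\xi_l^{t-\tau+1,1}+\sum_{\tau\in[M],\,\tau\ge t}\xi_l^{1,\tau-t+1}\Big)\le U,\\
&\delta_l^\tau\big(d_l^{t,\tau},\,u_l^\tau d_l^{t,\tau}/(k\theta)\big)\le\xi_l^{t,\tau}\qquad\forall l,\ \tau\in[M],\\
&\delta_l^\tau\big(d_l^{t',\tau},\,\xi_l^{t'+1,\tau+1}\big)\le\xi_l^{t',\tau}\qquad\forall l,\ t'\in[t-1],\ \tau\in[M-t+t'].
\end{aligned}\tag{7}
$$
*The left side of the second line is simply $d_l^{t,\tau}\rho_l^\tau(u_l^\tau/(k\theta))$.*

*Proof.* By (2), apply Theorem 1 at level $k\theta$. Take $\mathcal A$ to be the cells of period $t$ and all their ancestors, with zero weights before period $t$. ∎

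**Corollary 3 (Dismissals; JLS, Proposition 6).** *Fix $l\in[L]$, $t\in[T]$ and a threshold $F$, and put $d_l^{t,M+1}=d_{L+1}^{t,0}=0$. The constraint*
$$
C_k\Big[\Big(\sum_{\tau\in[M]_0}\tilde s_l^{t-1,\tau}\big(1-d_l^{t,\tau+1}/d_l^{t-1,\tau}\big)-d_{l+1}^{t,0}-F\Big)\Big/\theta\Big]\le0
$$
*is linear in $\boldsymbol d$ if $t=1$. For $t\ge2$, it is equivalent to the convex system (7) written for grade $l$ and period $t-1$, with $U=F+d_{l+1}^{t,0}$ and with each $u_l^\tau d_l^{t-1,\tau}$ replaced by $d_l^{t-1,\tau}-d_l^{t,\tau+1}$.*

*Proof.* The weights $u_l^\tau=1-d_l^{t,\tau+1}/d_l^{t-1,\tau}$ satisfy $u_l^\tau d_l^{t-1,\tau}=d_l^{t-1,\tau}-d_l^{t,\tau+1}$, which is affine in $\boldsymbol d$. Apply Theorem 1 as in Corollary 2. If $t=1$, then $\mathcal N$ is empty. ∎

If retirements are not counted as dismissals, the weight at $\tau=M$ is set to zero and the same proof applies.

**Remark 2.** The statements above correct two misprints in the JLS manuscript.

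a. The objective in their (14) is $k\xi_l^{t-\tau+1,1}$, which is defined only for $\tau\le t$. Corollary 1 agrees with it there and also covers $\tau>t$.

b. Their (16) and (18) multiply the sums of $\xi$ by $k$, where $k\theta$ is needed. For example, take $L=M=t=1$, $d^{0,0}=d^{1,1}=1$ and $(u^0,u^1)=(0,1)$. By definition, the constraint is $k\theta\rho(1/(k\theta))\le U$, whereas their (16) gives $k\rho(1/(k\theta))\le U$. The printed systems are correct when $\theta=1$.

## 4. Planning with Whole Employees

Relaxed integrality is a rule of calculation rather than a probability model. For $0<q<1$ and non-integer $x$, the function $(1-q+qe^y)^x$ has complex branch points, so it is not the moment generating function of any distribution. Identity (5) shows how close the rule comes to an actual workforce.

A *rounded implementation* of a plan has integer stocks $\hat s_a\ge0$, generated as follows.

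- Each entry stock is a fixed integer with $|\hat s_a-d_a|\le1$.
- At each non-entry cell, the planner keeps an integer number $\hat n_a\in[0,\hat s_{a^-}]$ of employees, with $|\hat n_a-p_a\hat s_{a^-}|\le1$. This choice may depend on the history of all pipelines.
- Given the history and these choices, the non-entry stocks of the period are independent, with $\hat s_a\sim\mathrm{Bin}(\hat n_a,q_a)$.

Such rounding can make the pipelines dependent, for example when the planner rounds so as to match a total for each grade.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $V$ be the optimal value of (3). For $a=(t,\tau,l)$, put $m_a=\min\{t,\tau\}$. Every rounded implementation satisfies*
$$
\Big|\,C_k\Big[\sum_{a\in\mathcal A}u_a\hat s_a\Big]-V\Big|\le\sum_{a\in\mathcal A}(1+m_a)|u_a|,
$$
*where $C_k$ is now computed with the ordinary expectation.*

*Proof.* See Appendix A. ∎

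Consequently, if the relaxed constraint (2) holds with $U$ reduced by this amount, then (2) holds for every rounded implementation of the plan.

## 5. Conclusions

The pipeline reformulation rests on the recursion (4), used twice. Multiplied by the random stocks, it evaluates the certainty equivalent. Multiplied by the planned stocks, it solves the convex program. Neither step needs independence between pipelines, which is why the argument also applies after rounding.

## References

Aumann, R. J., R. Serrano. 2008. An economic index of riskiness. *Journal of Political Economy* **116**(5) 810–836.

Boyd, S., L. Vandenberghe. 2004. *Convex Optimization*. Cambridge University Press.

González, M., G. Kersting, C. Minuesa, I. del Puerto. 2019. Branching processes in varying environment with generation-dependent immigration. *Stochastic Models* **35**(2) 148–166.

Jaillet, P., G. G. Loke, M. Sim. Strategic manpower planning under uncertainty. Manuscript.

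Jaillet, P., G. G. Loke, M. Sim. 2022. Strategic workforce planning under uncertainty. *Operations Research* **70**(2) 1042–1065.

Richter, A., J. Teichmann. 2014. Discrete time term structure theory and consistent recalibration models. arXiv:1409.1830.

Wald, A. 1944. On cumulative sums of random variables. *Annals of Mathematical Statistics* **15**(3) 283–296.

Zhou, M., G. G. Loke, C. Bandi, Z. Q. G. Liau, W. Wang. 2022. Intraday scheduling with patient re-entries and variability in behaviours. *Manufacturing & Service Operations Management* **24**(1) 561–579.

## A. Proof of Proposition 1

Take $\boldsymbol\lambda$ from (4), so that $V=k\sum_{a\in\mathcal R}\lambda_ad_a$. Multiplying (4) by $\hat s_a$ and summing gives
$$\frac1k\sum_{a\in\mathcal A}u_a\hat s_a=\frac Vk+Z+\Delta,$$
where
$$
Z=\sum_{a\in\mathcal N}\big(\lambda_a\hat s_a-\hat n_a\rho_a(\lambda_a)\big),\qquad
\Delta=\sum_{a\in\mathcal R}\lambda_a(\hat s_a-d_a)+\sum_{a\in\mathcal N}(\hat n_a-p_a\hat s_{a^-})\rho_a(\lambda_a).
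$$
Conditioning period by period, from the last to the first, gives $\mathbb Ee^Z=1$.

Since $1-q_a+q_ae^y$ lies between $1$ and $e^y$, we have $|\rho_a(y)|\le|y|$. Hence $|\Delta|\le D:=\sum_{a\in\mathcal A}|\lambda_a|$ on every outcome. It follows that $e^{-D}\le\mathbb Ee^{Z+\Delta}\le e^D$, so the certainty equivalent is within $kD$ of $V$.

Finally, (4) and $p_{a^+}\le1$ give $k|\lambda_a|\le|u_a|+k|\lambda_{a^+}|$, with the last term absent at the end of a pipeline. On iterating and summing over $\mathcal A$, each $|u_b|$ is counted once for $b$ itself and once for each of its $m_b$ ancestors. Therefore $kD\le\sum_{b\in\mathcal A}(1+m_b)|u_b|$. ∎
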